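# ONE ANCHORED BOOTSTRAP GIVES SHARP UNIFORM BOUNDS FOR KERNEL ESTIMATORS UNDER UNIFORM SQUARE INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

Deheuvels [9] showed that the sup-norm error of a kernel density or regression estimator, about its non-random centering, is asymptotically equivalent to a single bootstrap replicate of this error. His theorem requires a continuous joint density and a lower bound on the bandwidth $h$ tied to the moments of the response. We remove both requirements by resetting to 2 the bootstrap weights of the extreme observations. We assume a compactly supported kernel of polynomial entropy, a bounded design density and some non-degeneracy conditions. The equivalence then holds whenever $h\to0$, $nh/\log n\to\infty$ and the squared response is conditionally uniformly integrable. This includes cases where the error has no deterministic equivalent.

For regression with a continuous kernel we prove two sharpness results. First, if the conditional second moment is merely bounded, no statistic is equivalent to the error for all laws. Second, with a bounded conditional moment of order $s>2$, the unmodified bootstrap (multinomial, or with iid weights having an exponential moment) works for all laws if and only if $n^{2/s}=O(nh\log(1/h))$. The only exception is given by double-or-nothing weights, for which $n^{2/s}$ must be replaced by $(n\sqrt h)^{2/s}$.

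*Keywords:* kernel estimation, regression estimation, bootstrap, heavy tails, certainty bands, loss estimation, empirical processes

*Classification:* 62G08, 62G09, 62G15, 62G20

## 1. KERNEL ESTIMATORS AND THEIR UNIFORM ERRORS

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. The response $Y$ may be any measurable function $\psi(\mathbf Y)$ of a random vector, as in [9]. Fix two compact boxes $\mathbf I$ and $\mathbf J$ of positive volume, with $\mathbf I$ in the interior of $\mathbf J$, and write $\|\cdot\|$ for the sup-norm over $\mathbf I$. The kernel is subject to the following conditions.

$(K.1)$ $K$ is bounded and right-continuous, vanishes outside the ball $\{|u|\le\rho\}$, and $\int K=1$.

$(K.2)$ There are constants $C_0,\nu$ such that, for every probability measure $\mu$ and $0<\varepsilon<1$, the translates and dilates of $K$ are covered by at most $C_0\varepsilon^{-\nu}$ balls of radius $\varepsilon$ in $L^2(\mu)$.

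The kernels of bounded variation used in [9] satisfy these conditions (see §3.2 there). Put $K_x(u)=K((x-u)/h^{1/p})$ and
$$f_n(x)=\frac1{nh}\sum_{i=1}^nK_x(X_i),\qquad r_n(x)=\frac1{nh}\sum_{i=1}^nY_iK_x(X_i),\qquad m_n(x)=\frac{r_n(x)}{f_n(x)}.\tag{1}$$
The value assigned to an estimator when its denominator vanishes plays no role. The centerings are $\bar f=\mathbb Ef_n$, $\bar r=\mathbb Er_n$ and $\bar m=\bar r/\bar f$. We leave the bias aside and study
$$\mathcal D_{\phi;n}=\|\phi_n-\bar\phi\|,\qquad\phi\in\{f,r,m\}.$$

Our first two assumptions on the law of $(X,Y)$ are as follows.

$(F.1)$ $X$ has a bounded density $f$ on $\mathbf J$.

$(F.2)$ $\sup_{x\in\mathbf J}\mathbb E\big(Y^2\mathbf 1\{|Y|>t\}\mid X=x\big)\to0$ as $t\to\infty$.

Condition $(F.2)$ holds as soon as $\sup_{x\in\mathbf J}\mathbb E(\mathcal M(|Y|)\mid X=x)<\infty$ for some $\mathcal M\ge0$ with $\mathcal M(t)/t^2\to\infty$. The third assumption excludes degenerate cases and depends on the estimator. Set
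$$v_f(x)=f(x),\qquad v_r(x)=f(x)\,\mathbb E(Y^2\mid X=x),\qquad v_m(x)=\frac{\operatorname{Var}(Y\mid X=x)}{f(x)}.$$

$(F.3)$ $v_\phi>0$ on a subset of $\mathbf I$ of positive measure. When $\phi=m$, we also assume that $f$ is bounded away from 0 on $\mathbf J$, and that either $K\ge0$ or $f$ is continuous on $\mathbf J$.

The bandwidth $h=h_n$ satisfies

$(H.1)$ $h_n\to0$;

$(H.2)$ $nh_n/\log n\to\infty$.

Throughout, we write
$$L=\log(1/h),\qquad\tau=\tau_n=(nh/L)^{1/2},\qquad a=a_n=(nhL)^{1/2}=\tau L=nh/\tau.\tag{2}$$
Both $L$ and $\tau$ tend to infinity.

The classical description of $\mathcal D_{\phi;n}$ is the law of the logarithm
$$\tau_n\,\mathcal D_{\phi;n}\ \xrightarrow{\ \mathbb P\ }\ \Big\{2\sup_{\mathbf I}v_\phi\int K^2\Big\}^{1/2}.\tag{3}$$
We refer to Einmahl and Mason [13], Deheuvels and Mason [11], and Varron and Van Keilegom [20]. Results of this type need continuity assumptions. For unbounded $Y$, they also need a condition linking the bandwidth to the moments. With a bounded conditional moment of order $s>2$, the condition imposed in [9] reads

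$(H.3)$ $nh_n\log n/n^{2/s}\to\infty$.

Without some such condition, a few large responses may determine the error. Giné, Koltchinskii and Zinn [15, Theorem 2.1] described this competition between the largest summand and the Gaussian term for weighted density estimators. When the large responses dominate, $\mathcal D_{\phi;n}$ need not have any deterministic equivalent (see §3.4). One must then estimate its realized value.

## 2. RESAMPLED ESTIMATORS

We start from weights $Z_1,\dots,Z_n$, independent of the data, of one of two standard types, due to Mason and Newton [18] and to Efron [12].

$(R.1)$ The $Z_i$ are iid copies of $Z$, with $\mathbb EZ=1$ and $\mathbb EZ^2=2$.

$(R.2)$ $(Z_1,\dots,Z_n)$ is multinomial, with $n$ trials and equal probabilities.

The *double-or-nothing* scheme is $(R.1)$ with $\mathbb P(Z=0)=\mathbb P(Z=2)=1/2$. The *ordinary* bootstrap estimators $\phi_n^*$ are obtained by multiplying the $i$th summands in (1) by $Z_i/\bar Z$, where $\bar Z=n^{-1}\sum Z_i$ (and by 1 if $\bar Z\le0$). Put $\mathcal D^*_{\phi;n}=\|\phi_n^*-\phi_n\|$.

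Deheuvels and Derzko [10], for densities on the line, and Deheuvels [9, Theorem 2.1 and Corollary 2.2] obtained $\mathcal D^*_{\phi;n}/\mathcal D_{\phi;n}\to1$ by showing that both quantities obey (3). The assumptions of [9] include a continuous joint density, $(H.3)$ or its analogue for a general moment function, and an exponential moment for $Z$. The couplings of Chernozhukov, Chetverikov and Kato [7, 8] do not need continuity. Applied here, however, they require $s\ge4$ moments and, up to logarithms, the same lower bound $n^{2/s}$ on $nh$.

Gaussian approximation of maxima is known to break down at such moment-dependent thresholds (Kock and Preinerstorfer [17]). Trimming restores it, but changes the estimator (Resende [19]). Random signs have been used to approximate the laws of sums with infinite variance [4, 16].

We keep the estimators (1) and change the weights. Define the *anchored weights*
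$$Z_i^\circ=\begin{cases}Z_i&\text{if }\ |Z_i-2|\,(1\vee|Y_i|)\le\tau_n,\\ 2&\text{otherwise.}\end{cases}\tag{4}$$
Let $f_n^\circ$ and $r_n^\circ$ be obtained by multiplying the $i$th summands in (1) by $Z_i^\circ$. Put $m_n^\circ=r_n^\circ/f_n^\circ$ and
$$\mathcal D^\circ_{\phi;n}=\|\phi_n^\circ-\phi_n\|.$$
An observation of weight 2 enters $r_n^\circ-r_n$ exactly as it enters $r_n-\bar r$. The replicate thus copies the extreme part of the error and simulates only the rest.

**Theorem 2.1.** Let $\phi\in\{f,r,m\}$. Assume $(F.1\text{–}3)$, $(K.1\text{–}2)$, $(H.1\text{–}2)$, and either $(R.1)$ or $(R.2)$. For each $\varepsilon>0$ there is a $c>0$ such that, for all large $n$,
$$\mathbb P\big(|\mathcal D^\circ_{\phi;n}-\mathcal D_{\phi;n}|\ge\varepsilon\,\mathcal D_{\phi;n}\big)\le h_n^{\,c}.\tag{5}$$

Hence the band $\phi_n\pm(1+\varepsilon)\mathcal D^\circ_{\phi;n}$ contains $\bar\phi$ over $\mathbf I$ with probability tending to 1. The band $\phi_n\pm(1-\varepsilon)\mathcal D^\circ_{\phi;n}$ does so with probability tending to 0. The polynomial bound in (5) also allows the bandwidth to be selected from the data on a grid.

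**Corollary 2.2.** Keep the assumptions of Theorem 2.1 on the law, the kernel and the weights. Let $\mathcal H_n$ be non-random finite sets of bandwidths such that $n\min\mathcal H_n/\log n\to\infty$ and $\sum_{h\in\mathcal H_n}h^c\to0$ for every $c>0$. Then
$$\max_{h\in\mathcal H_n}\big|\mathcal D^\circ_{\phi;n}(h)/\mathcal D_{\phi;n}(h)-1\big|\xrightarrow{\ \mathbb P\ }0.$$

The summability condition holds for geometric grids of fixed ratio whose largest element tends to 0.

The next theorem gives the exact range of the ordinary bootstrap, and shows that some modification of it is needed. Let $\mathcal P_s$ be the set of laws satisfying $(F.1)$, $(F.3)$ and $\sup_{x\in\mathbf J}\mathbb E(|Y|^s\mid X=x)<\infty$.

**Theorem 2.3.** Let $s>2$ and $\phi\in\{r,m\}$. Assume $(K.1\text{–}2)$, $(H.1\text{–}2)$, and either $(R.2)$, or $(R.1)$ with $\mathbb Ee^{t|Z|}<\infty$ for some $t>0$. Put $N_n=n\sqrt{h_n}$ for the double-or-nothing scheme and $N_n=n$ for every other scheme. Consider the condition
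$$N_n^{2/s}=O\big(nh_n\log(1/h_n)\big).\tag{6}$$

(i) If (6) holds, then $\mathcal D^*_{\phi;n}/\mathcal D_{\phi;n}\to1$ in probability for every law in $\mathcal P_s$.

(ii) If (6) fails and $K$ is continuous, this convergence fails for some law in $\mathcal P_s$.

(iii) Suppose that $n^{2/s}=O(nh_n\log(1/h_n))$, that the law belongs to $\mathcal P_s$, and that $f$, $\mathbb E(Y\mid X=\cdot)$ and $\mathbb E(Y^2\mid X=\cdot)$ are continuous on $\mathbf J$. Then both $\mathcal D_{\phi;n}$ and $\mathcal D^*_{\phi;n}$ obey (3).

As an illustration, take the usual bandwidth $h_n=n^{-p/(p+4)}$ and a continuous kernel. Efron's bootstrap is valid over $\mathcal P_s$ exactly when $s\ge2+p/2$. The double-or-nothing bootstrap is valid exactly when $s\ge2+p/4$. Their anchored versions are valid for every $s>2$, in every dimension.

Finally, uniform integrability in $(F.2)$ cannot be weakened to boundedness, whatever method is used.

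**Theorem 2.4.** Let $\phi\in\{r,m\}$. Assume $(K.1\text{–}2)$ with $K$ continuous, and $(H.1\text{–}2)$. There is an $\varepsilon_0>0$ with the following property. For every sequence $T_n$ of possibly randomized statistics of the first $n$ observations, there is a law of $(X,Y)$ such that

- $(X,Y)$ has a continuous density on $\mathbf J\times\mathbb R$, and $f$ is continuous and positive on $\mathbf J$;
- $\inf_{x\in\mathbf J}\operatorname{Var}(Y\mid X=x)>0$ and $\sup_{x\in\mathbf J}\mathbb E(Y^2\mid X=x)<\infty$;
- $\limsup_{n\to\infty}\mathbb P\big(|T_n-\mathcal D_{\phi;n}|>\varepsilon_0\mathcal D_{\phi;n}\big)\ge1/3$.

**Remark 2.5.** Two details of [9] should be noted. Its conditions, as printed, admit the moment function $\mathcal M(t)=t^2$ when $h_n\log n\to\infty$. Theorem 2.4 shows that this borderline case has to be excluded. Also, the constant for $\phi=r$ involves the conditional second moment, in agreement with formula (39) of [9], and not the conditional variance printed in its (21) and (30).

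## 3. PROOFS

The proof of Theorem 2.1 conditions on the extreme observations. They then act as a fixed drift, which is the same for the error and for its replicate. We show that both sup-norms concentrate around the same functional of this drift.

### 3.1. Notation and tools

The letters $C$ and $c$ denote positive constants which do not depend on $n$, and $n$ is always large. A sequence of events is *negligible* if its probability is eventually at most $h^c$ for some $c>0$. We write $U_n=o_*(a)$ if $\{|U_n|>\varepsilon a\}$ is negligible for each $\varepsilon>0$.

We use three standard facts. The first combines [7, Corollary 5.1] with the Talagrand–Bousquet inequality [3, Theorem 12.5].

**Fact 1.** Let $\mathcal G$ be a countable class of functions with envelope $F\le M$. Suppose that, for every probability measure $\mu$ and $0<\varepsilon<1$, it is covered by at most $C_0\varepsilon^{-\nu}$ balls of radius $\varepsilon\|F\|_{L^2(\mu)}$ in $L^2(\mu)$. Let $W_1,\dots,W_k$ be iid with law $P$, let $\sup_{\mathcal G}Pg^2\le\sigma^2\le PF^2$, and let $t\ge\log(e\|F\|_{L^2(P)}/\sigma)$. Then, with probability at least $1-e^{-t}$,
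$$\sup_{g\in\mathcal G}\Big|\sum_{i\le k}\big(g(W_i)-Pg\big)\Big|\le C(C_0,\nu)\,\big(\sigma\sqrt{kt}+Mt\big).$$

**Fact 2** ([3, Chapters 3 and 5]). Consider an almost surely bounded Gaussian process on a countable set, with arbitrary means and with variances at most $\sigma^2$. Its supremum has variance at most $\sigma^2$, and is sub-Gaussian about its mean with variance factor $\sigma^2$.

**Fact 3** (Freedman [14]). A martingale started at 0, with increments bounded by $M$ and with sum of conditional variances at most $V$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2V+2Mt)\}$.

We also use Dudley's entropy bound [3, Chapter 13].

*Cells.* We may set $Y=0$ when $X\notin\mathbf J$, since this changes no estimator on $\mathbf I$. Put $b=h^{1/p}$. Cut $\mathbf I$ into at most $C/h$ boxes with sides at most $b$, and enlarge each of them by $\rho b$. The resulting *cells* $Q$ satisfy $\mathbb P(X\in Q)\le Ch$, and every $K_x$ with $x\in\mathbf I$ is supported by a cell. For nonnegative variables $V_i$, put
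$$[V]=\max_Q\sum_{i=1}^nV_i\,\mathbf 1\{X_i\in Q\}.$$

**Lemma 3.1.** For each $n$, let $(X_i,V_i)$, $i\le n$, be iid with $0\le V\le\tau$. Suppose that $\mathbb E(V\mid X)$ is bounded by a non-random quantity which is $o(1/\tau)$. Then $[V]=o_*(a)$.

*Proof.* For fixed $A>0$ we have $e^{AV/\tau}\le1+e^AV/\tau$. Therefore
$$\log\mathbb E\exp\Big(\frac A\tau\sum_iV_i\mathbf 1\{X_i\in Q\}\Big)=o(nh/\tau^2)=o(L).$$
It follows that $\mathbb P([V]>\varepsilon a)\le Ch^{-1}e^{-A\varepsilon L+o(L)}$. Take $A=3/\varepsilon$. $\square$

*Linear forms.* According as $\phi=f$, $r$ or $m$, let
$$g_x=K_x(X),\qquad g_x=YK_x(X),\qquad g_x=\frac{Y-\bar m(x)}{\bar f(x)}K_x(X).$$
Let $g_{x,i}$ be the value of $g_x$ at $(X_i,Y_i)$, and put $S(x)=\sum_i(g_{x,i}-\mathbb Eg_x)$. When $\phi=m$, $(F.3)$ keeps $\bar f$ away from 0. So in all cases $g_x=(c_1(x)Y+c_2(x))K_x(X)$, with $c_1,c_2$ continuous and bounded uniformly in $n$. By right-continuity, suprema over $\mathbf I$ may be taken over a fixed countable dense set $\mathbf I_0$.

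*Weights.* Under $(R.1)$, put $\xi_i=Z_i-1$, $\Gamma_i=1+|Z_i|$ and $\Delta_i=0$.

Under $(R.2)$, let $\Pi_1,\dots,\Pi_n$ be independent unit-rate Poisson processes, independent of the data. We may take $Z_i=\Pi_i(t^*)$, where $t^*$ is the time of the $n$th point of their superposition. With $\delta_n=(L/n)^{1/2}=\sqrt h/\tau$, put
$$\xi_i=\Pi_i(1)-1,\qquad\Gamma_i=1+\Pi_i(2),\qquad\Delta_i=\Pi_i(1+\delta_n)-\Pi_i(1-\delta_n).$$
Since $nt^*$ has a Gamma$(n)$ law, $\mathbb P(|t^*-1|>\delta_n)\le2e^{-L/4}$.

In both schemes the triples $(\xi_i,\Gamma_i,\Delta_i)$ are iid and independent of the data. They satisfy $\mathbb E\xi=0$, $\mathbb E\xi^2=1$, $\mathbb E\Gamma^2<\infty$ and $\Gamma\ge\max(1,|\xi|,\Delta)$. Outside a negligible event, which we discard from now on,
$$|Z_i-1-\xi_i|\le\Delta_i\quad\text{and}\quad1+|Z_i|\le\Gamma_i\qquad\text{for all }i.\tag{7}$$

*Extreme observations.* Let $R_i=\Gamma_i(1\vee|Y_i|)$, and let $\omega(t)$ be the essential supremum of $\mathbb E(R^2\mathbf 1\{R>t\}\mid X)$. If $R>t$, one of its two factors exceeds $\sqrt t$. Hence $(F.2)$ gives $\omega(t)\to0$. Define
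$$\eta=\max\{\tau^{-1/2},\,L^{-1},\,\omega(\sqrt\tau)^{1/4}\},\qquad\mathcal O=\{i\le n:R_i>\eta\tau\}.$$
Then $\eta\to0$ and $\omega(\eta\tau)\le\eta^4$, so that
$$\mathbb E\big(R^k\mathbf 1\{R>\eta\tau\}\mid X\big)\le\eta^{2+k}\tau^{k-2},\qquad k=0,1,2.\tag{8}$$
By Lemma 3.1, (8) and $\mathbb E\Delta\le2\sqrt h/\tau$,
$$[\tau\mathbf 1_{\mathcal O}]=o_*(a),\qquad[\Delta(1\vee|Y|)\mathbf 1_{\mathcal O^c}]=o_*(a).\tag{9}$$

The classes $\{g_x\}$ and $\{\xi g_x\}$, and the classes of their differences, satisfy the covering condition of Fact 1 with envelope $CR$ and with constants free of $n$. To see this, apply $(K.2)$ to the $X$-marginal of the normalized measure $R^2\,d\mu$, and discretize $(c_1,c_2)$. When $x$ is restricted to one small box, with cell $Q$, the same holds with envelope $CR\mathbf 1\{X\in Q\}$.

### 3.2. Suprema with an arbitrary drift

Let $G$ be the centered Gaussian process on $\mathbf I_0$ with covariance $n\,\mathbb E(g_xg_{x'})$. For a bounded non-random function $B$, put
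$$\Theta(B)=\mathbb E\|B+G\|.$$
For a random $B$, $\Theta(B)$ means this functional evaluated at the realized $B$. The triangle inequality and the symmetry of $G$ give
$$|\Theta(B)-\Theta(B')|\le\|B-B'\|,\qquad\Theta(B)\ge\Theta(0).\tag{10}$$

**Lemma 3.2.** Let $\bar v_n=h^{-1}\sup_{x\in\mathbf I}\mathbb Eg_x^2$, which is bounded. Then
$$\Big\{2\operatorname*{ess\,sup}_{\mathbf I}v_\phi\int K^2\Big\}^{1/2}-o(1)\le\frac{\Theta(0)}a\le(2\bar v_n)^{1/2}+o(1).$$

*Proof.* By Lebesgue's differentiation theorem, $h^{-1}\mathbb Eg_x^2\to v_\phi(x)\int K^2$ for almost every $x\in\mathbf I$. Let $u>0$ be smaller than the essential supremum of this limit. The set $\{x\in\mathbf I:\mathbb Eg_x^2>uh\}$ is relatively open, and its measure is bounded away from 0. It therefore contains $c/h$ points of $\mathbf I_0$ at mutual distances larger than $2\rho b$. The values of $G$ at these points are independent, with variances at least $unh$. Hence $\Theta(0)\ge(1-o(1))(2unhL)^{1/2}$.

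On each small box, Dudley's bound gives $\mathbb E\sup|G|\le C\sqrt{nh}$, since the local envelope has $L^2$-norm at most $C\sqrt h$. By Fact 2,
$$\Theta(0)\le C\sqrt{nh}+\{2nh\bar v_n\log(C/h)\}^{1/2}.\qquad\square$$

The next lemma uses Lindeberg's method with a smoothed maximum, as in Chatterjee [5] and Chernozhukov, Chetverikov and Kato [6]. Non-random drifts were treated in this way in [8].

**Lemma 3.3.** Let $n'\le n$ and $N\le h^{-C}$. Let $\zeta_1,\dots,\zeta_{n'}$ be iid copies of a centered vector $\zeta\in\mathbb R^N$, with $|\zeta|_\infty\le C\eta\tau$ and $\mathbb E\zeta(j)^2\le Ch$ for all $j$. Let $\zeta'$ be a centered Gaussian vector whose covariances differ from those of $\zeta$ by $o(h)$, uniformly. Then, uniformly in $n'$ and $d\in\mathbb R^N$,
$$\max_j\Big\{d(j)+\sum_{i\le n'}\zeta_i(j)\Big\}=\mathbb E\max_j\big\{d(j)+\sqrt{n'}\,\zeta'(j)\big\}+o_*(a).$$

*Proof.* Fix $A>0$ and put $\beta=A/\tau$. Let
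$$F(z)=\beta^{-1}\log\sum_je^{\beta(d(j)+z(j))},\qquad\pi_j(z)=\partial_jF(z).$$
Then $0\le F(z)-\max_j\{d(j)+z(j)\}\le\beta^{-1}\log N\le Ca/A$. Moreover, $\pi(z)$ is a probability vector, and $\sum_{j,k}|\partial_j\partial_kF|\le2\beta$.

The $k$th derivative of $t\mapsto F(z+tw)$ equals $\beta^{k-1}$ times the $k$th cumulant of $w$ under $\pi(z+tw)$. For $0\le t\le1$ we have $\pi_j(z+tw)\le e^{2\beta|w|_\infty}\pi_j(z)$. Hence
$$|\partial_t^kF(z+tw)|\le8\beta^{k-1}e^{2\beta|w|_\infty}\sum_j\pi_j(z)|w(j)|^k,\qquad k=1,3.\tag{11}$$
Here $\beta|\zeta|_\infty\le CA\eta\to0$. For the Gaussian vector, Jensen's inequality gives
$$\mathbb Ee^{4\beta|\zeta'|_\infty}\le\big(\mathbb Ee^{L|\zeta'|_\infty}\big)^{4\beta/L}\le\big(2Ne^{CL^2h}\big)^{4\beta/L}\le C.$$

Write $\Sigma=\sum_i\zeta_i$, and replace the $\zeta_i$ one at a time by independent copies of $\zeta'$. At each step use Taylor's formula, with the third-order remainder bounded by (11). The first-order terms have mean 0, and we obtain
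$$|\mathbb EF(\Sigma)-\mathbb EF(\sqrt{n'}\zeta')|\le n\big\{\beta\,o(h)+C\beta^2(\eta\tau h+h^{3/2})\big\}=o(a).$$

It remains to show that $F(\Sigma)$ concentrates. Let $\mathbb E_i$ denote expectation given $\zeta_1,\dots,\zeta_i$, and put $U_i=F(\Sigma)-F(\Sigma-\zeta_i)$. The martingale differences of $F(\Sigma)$ are $\mathbb E_iU_i-\mathbb E_{i-1}U_i$. They are bounded by $C\eta\tau$. By (11), their conditional variances are at most
$$\mathbb E_{i-1}U_i^2\le C\,\mathbb E_{i-1}\sum_j\pi_j(\Sigma-\zeta_i)\,\zeta_i(j)^2\le Ch.$$
Fact 3 yields $\mathbb P(|F(\Sigma)-\mathbb EF(\Sigma)|>\varepsilon a)\le2e^{-c\varepsilon^2L}$ for $0<\varepsilon\le1$. None of these bounds depends on $d$ or $n'$. We conclude by choosing $A$ with $C/A\le\varepsilon$. $\square$

Let $\mathcal A$ be the $\sigma$-field generated by $\mathcal O$ and by $(X_i,Y_i,\xi_i,\Gamma_i)$, $i\in\mathcal O$. Put
$$B(x)=\sum_{i\in\mathcal O}g_{x,i},\qquad S^\flat(x)=\sum_{i\notin\mathcal O}(Z_i-1)g_{x,i}.$$

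**Proposition 3.4.** Let $B'=B'_n$ be any $\mathcal A$-measurable random function with bounded paths. Then
$$\|B'+(S-B)\|=\Theta(B')+o_*(a),\qquad\|B'+S^\flat\|=\Theta(B')+o_*(a).$$

*Proof.* Given $\mathcal A$, the $n'=n-|\mathcal O|$ remaining observations are iid with law $\mathbb P'=\mathbb P(\,\cdot\mid R\le\eta\tau)$. By (8), $|\mathcal O|$ is binomial with mean at most $\eta^2n/\tau^2$, and $n/\tau^2=L/h$. By Chernoff's bound, we may assume that $|\mathcal O|\le n/\tau^2$.

Let $\tilde g_x$ stand for $g_x$ in the first statement and for $\xi g_x$ in the second. In both cases $\mathbb E\tilde g_x\tilde g_{x'}=\mathbb Eg_xg_{x'}$, and $|\tilde g_x|\le CR\mathbf 1\{X\in Q\}$ for some cell $Q$. By (8), uniformly in $x$ and $x'$,
$$\mathbb E'\tilde g_x-\mathbb E\tilde g_x=o(h/\tau),\qquad\mathbb E'\tilde g_x=O(h),\qquad\mathbb E'\tilde g_x\tilde g_{x'}-\mathbb Eg_xg_{x'}=o(h).\tag{12}$$
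In particular $n'\mathbb E'\tilde g_x-n\mathbb E\tilde g_x=o(a)+O(L)=o(a)$. Now use (7), (9) and $\mathbb E\xi g_x=0$. They show that $S-B$, respectively $S^\flat$, differs uniformly by $o_*(a)$ from
$$\tilde S(x)=\sum_{i\notin\mathcal O}(\tilde g_{x,i}-\mathbb E'\tilde g_x).$$

Choose $x_1,\dots,x_N\in\mathbf I_0$ with $N\le h^{-C}$, and a map $j(\cdot)$ from $\mathbf I_0$ onto $\{1,\dots,N\}$, such that $\mathbb E(g_x-g_{x_{j(x)}})^2\le h^2$ for all $x$. Apply Fact 1 under $\mathbb P'$, with $\sigma^2=2h^2$, $M=C\eta\tau$ and $t=2L$. With conditional probability at least $1-h^2$,
$$\sup_x|\tilde S(x)-\tilde S(x_{j(x)})|\le C\big(h\sqrt{nL}+\eta\tau L\big)=o(a).$$
Dudley's bound likewise gives $\mathbb E\sup_x|G(x)-G(x_{j(x)})|\le Ch\sqrt{nL}=o(a)$.

The drift need not be approximated. Indeed, put $d(j,\pm)=\sup\{\pm B'(x):j(x)=j\}$. For any function $w$,
$$\sup_x|B'(x)+w(x_{j(x)})|=\max_{j,\pm}\{d(j,\pm)\pm w(x_j)\}.$$
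We finish by applying Lemma 3.3 conditionally on $\mathcal A$, in dimension $2N$, with
$$\zeta(j,\pm)=\pm(\tilde g_{x_j}-\mathbb E'\tilde g_{x_j}),\qquad\zeta'(j,\pm)=\pm G(x_j)/\sqrt{n'}.$$
Its covariance condition follows from (12) and $n'/n\to1$. $\square$

### 3.3. The anchored bootstrap

*Proof of Theorem 2.1.* Put $S^\circ(x)=\sum_i(Z_i^\circ-1)g_{x,i}$. If $i\notin\mathcal O$, then (7) gives $|Z_i-2|(1\vee|Y_i|)\le2\eta\tau\le\tau$, so that $Z_i^\circ=Z_i$. For every $i$, (4) gives $|Z_i^\circ-2|(1\vee|Y_i|)\le\tau$. Thus, by (9),
$$\|S^\circ-S^\flat-B\|=\Big\|\sum_{i\in\mathcal O}(Z_i^\circ-2)g_{\cdot,i}\Big\|\le C[\tau\mathbf 1_{\mathcal O}]=o_*(a).$$
Proposition 3.4 with $B'=B$, together with (10), Lemma 3.2 and $(F.3)$, yields
$$\|S\|=\Theta(B)+o_*(a),\qquad\|S^\circ\|=\Theta(B)+o_*(a),\qquad\Theta(B)\ge ca.\tag{13}$$
For $\phi=f$ and $\phi=r$ we have $nh\mathcal D_{\phi;n}=\|S\|$ and $nh\mathcal D^\circ_{\phi;n}=\|S^\circ\|$, and (5) follows.

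When $\phi=f$, we also have $\|B\|\le C[\mathbf 1_{\mathcal O}]=o_*(a)$. By (13), (10) and Lemma 3.2, it follows that $\|f_n-\bar f\|+\|f_n^\circ-\bar f\|\le C/\tau$ outside a negligible event.

Now let $\phi=m$. Then $\mathbb Eg_x=0$, and
$$nh(m_n-\bar m)=\frac{\bar f}{f_n}S,\qquad nh(m_n^\circ-m_n)=\frac{\bar f}{f_n^\circ}(S+S^\circ)-\frac{\bar f}{f_n}S.\tag{14}$$
Outside a negligible event, $nh\mathcal D_{m;n}$ and $nh\mathcal D^\circ_{m;n}$ therefore differ from $\|S\|$ and $\|S^\circ\|$ by at most $C(\|S\|+\|S^\circ\|)/\tau$. Again (5) follows from (13). $\square$

*Proof of Corollary 2.2.* Let $p_n(h)$ be the probability in (5), and choose $h_n\in\mathcal H_n$ maximizing $p_n(h)^{1/\log(1/h)}$. This sequence satisfies $(H.1\text{–}2)$. Theorem 2.1 then gives $p_n(h)\le h^c$ for all $h\in\mathcal H_n$ and all large $n$. Sum over $h$. $\square$

### 3.4. The ordinary bootstrap

We prove Theorem 2.3. Put $S^*(x)=\sum_i(Z_i-1)g_{x,i}$. Condition (6) reads $N_n=O(a^s)$.

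*Reduction to linear forms.* We first show that
$$\big[R\,\mathbf 1_{\mathcal O}\mathbf 1\{|Y|\le\sqrt\tau\}\big]=o_{\mathbb P}(a).\tag{15}$$
The terms with $R_i\le\tau$ are covered by (9). The other terms have $\Gamma_i>\sqrt\tau$, and contribute at most $\sqrt\tau\,[\Gamma\mathbf 1\{\Gamma>\sqrt\tau\}]$. Choose $t>0$ with $\mathbb Ee^{2t\Gamma}<\infty$. For each cell,
$$\log\mathbb E\exp\Big(t\sum_i\Gamma_i\mathbf 1\{\Gamma_i>\sqrt\tau,\ X_i\in Q\}\Big)\le Cnh\,e^{-t\sqrt\tau}=o(L).$$
A union bound gives $[\Gamma\mathbf 1\{\Gamma>\sqrt\tau\}]=O_{\mathbb P}(L)$. Since $\sqrt\tau L=o(a)$, (15) follows.

Apply (15) and Proposition 3.4 to the pair $(X,0)$, with $\phi=f$. This gives $\|\bar Zf_n^*-f_n\|=O_{\mathbb P}(1/\tau)$. For $\phi=m$, the identities (14) hold with $m_n^*$, $\bar Zf_n^*$, $S^*$ in place of $m_n^\circ$, $f_n^\circ$, $S^\circ$. For $\phi=r$,
$$nh(r_n^*-r_n)=S^*/\bar Z+(1/\bar Z-1)\,nh\,r_n,$$
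where $\bar Z-1=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(1/\tau)$ and $nh\|r_n\|\le Cnh+\|S\|$. By (13), $a=O_{\mathbb P}(\|S\|)$. In both cases, therefore,
$$nh\mathcal D_{\phi;n}=(1+o_{\mathbb P}(1))\|S\|,\qquad nh\mathcal D^*_{\phi;n}=(1+o_{\mathbb P}(1))\|S^*\|+o_{\mathbb P}(\|S\|).$$
It suffices to compare $\|S^*\|$ with $\|S\|$.

*Proof of (i) and (iii).* We have $\mathbb E(R^s\mid X)\le C$, $n\sqrt h\le Ca^s$ and $\eta\tau\ge a/L^2$. So the expected number of $i\in\mathcal O$ with $X_i$ in a given cell is at most $Cnh(L^2/a)^s\le C\sqrt h\,L^{2s}$. Consequently
$$\mathbb P([\mathbf 1_{\mathcal O}]\ge3)\le Ch^{1/2}L^{6s}\to0.\tag{16}$$

Suppose that $n=O(a^s)$. Since $\mathbb ER^s<\infty$, we have $\max_iR_i=o_{\mathbb P}(n^{1/s})=o_{\mathbb P}(a)$. With (16), this gives $[R\mathbf 1_{\mathcal O}]=o_{\mathbb P}(a)$. By Proposition 3.4 with $B'=0$, both $\|S\|$ and $\|S^*\|$ equal $\Theta(0)+o_{\mathbb P}(a)$. This proves (i) when $N_n=n$. Under the continuity assumptions of (iii), $\bar v_n\to\sup_{\mathbf I}v_\phi\int K^2$, so (iii) follows from Lemma 3.2.

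It remains to treat the double-or-nothing scheme, where $\xi_i=\pm1$. Fix $\varepsilon>0$ and let $\mathcal O_1=\{i:|Y_i|>\varepsilon a\}\subset\mathcal O$. The expected number of pairs in $\mathcal O_1$ with $|X_i-X_j|\le4\rho b$ is at most
$$n^2\,\mathbb P(|Y|>\varepsilon a)\cdot Ch(\varepsilon a)^{-s}=o(n^2ha^{-2s})=o(1).$$
Assume that there is no such pair, and fix the realized functions
$$B_1=\sum_{i\in\mathcal O_1}g_{\cdot,i},\qquad B_2=\sum_{i\in\mathcal O_1}\xi_ig_{\cdot,i}.$$
Let $\mathcal U$ be the union of the balls $\{x:|x-X_i|\le\rho b\}$, $i\in\mathcal O_1$. The restrictions of $G$ to these balls are independent and symmetric. Hence $\sup_{\mathcal U}|B_k+G|$ has the same law for $k=1$ and $k=2$. Outside $\mathcal U$, both $B_k$ vanish. By Fact 2,
$$\Theta(B_k)=\max\Big\{\mathbb E\sup_{\mathcal U}|B_k+G|,\ \mathbb E\sup_{\mathcal U^c}|G|\Big\}+O(\sqrt{nh}),$$
where the suprema are taken within $\mathbf I_0$. Thus $\Theta(B_1)-\Theta(B_2)=o(a)$.

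By (16), with probability tending to 1, the indices in $\mathcal O\setminus\mathcal O_1$ contribute at most $C\varepsilon a$ to $S$ and to $S^*$. Apply Proposition 3.4 with $B'=B_1$ and with $B'=B_2$. It gives $\big|\|S\|-\|S^*\|\big|\le C\varepsilon a+o_{\mathbb P}(a)$. Since $\varepsilon$ is arbitrary, (i) follows.

*Proof of (ii).* Let $X$ be uniform on $\mathbf J$, and let $Y$ be symmetric and independent of $X$, with
$$\mathbb P(|Y|=y_k)=q_k,\qquad y_k=k\,a_{n_k},\qquad q_k=\lambda/N_{n_k}\qquad(k\ge1).$$
The remaining mass is placed on $|Y|=1$, and $\lambda>0$ is a small constant. As $N_n/a_n^s$ is unbounded, we may let $n_k$ increase so fast that
$$\sum_kq_k<1,\qquad\sum_kq_ky_k^s<\infty,\qquad y_{k-1}\le\sqrt{\tau_{n_k}},\qquad n_k\sum_{j>k}q_j\to0.$$
This law belongs to $\mathcal P_s$. Since $\bar m=0$ and $\bar f$ is constant, the linear forms for $r$ and $m$ are proportional, and we may take $g_x=YK_x(X)$.

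Let $n=n_k$ and $\mathcal O_1=\{i:|Y_i|=y_k\}$. By (15) and Proposition 3.4 with $B'=0$, uniformly in $x$,
$$S(x)=\sum_{i\in\mathcal O_1}Y_iK_x(X_i)+O_{\mathbb P}(a),\qquad S^*(x)=\sum_{i\in\mathcal O_1}(Z_i-1)Y_iK_x(X_i)+O_{\mathbb P}(a).$$
Note that $a=o(y_k)$. Fix a box $\mathbf I'$ in the interior of $\mathbf I$, and put $\kappa=\max|K|$.

Suppose first that $N_n=n$. Then $|Z_i-1|$ does not tend to 1 in probability. For some $\varepsilon>0$, the following event thus has probability bounded away from 0: $\mathcal O_1$ consists of a single index $i$, with $X_i\in\mathbf I'$ and $\big||Z_i-1|-1\big|>\varepsilon$. On this event, $\|S\|=(\kappa+o_{\mathbb P}(1))y_k$ and $\|S^*\|/\|S\|=|Z_i-1|+o_{\mathbb P}(1)$, which proves the claim. The set $\mathcal O_1$ is also empty with probability bounded away from 0, and then $\|S\|=o_{\mathbb P}(y_k)$. So this law gives an error with no deterministic equivalent.

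Consider now the double-or-nothing scheme. Choose $\delta\in(0,\rho]$ such that $|K(u)-K(u')|\le\kappa/2$ when $|u-u'|\le\delta$. Call a pair $i<j$ *close* if $i,j\in\mathcal O_1$ and $|X_i-X_j|\le2\rho b$. Call it *good* if moreover
$$X_i\in\mathbf I',\qquad|X_i-X_j|\le\delta b,\qquad Y_i=Y_j,\qquad Z_i\ne Z_j.$$
A given pair is good with probability at least $cq_k^2h=c\lambda^2/n^2$. Given this, the expected number of other close pairs is at most $C(\lambda^2+\lambda\sqrt h)$, which is below $1/2$ for small $\lambda$. So, with probability bounded away from 0, there is exactly one close pair, and it is good. On this event,
$$\|S\|\ge\big(\tfrac32-o_{\mathbb P}(1)\big)\kappa y_k,\qquad\|S^*\|\le(1+o_{\mathbb P}(1))\kappa y_k.\qquad\square$$

### 3.5. Bounded second moments do not suffice

We use the classical method of two priors, with a chi-square bound of the kind used for sparse Poisson mixtures in [1]. We first build two Poisson models which cannot be told apart, but in which the realized errors differ.

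**Lemma 3.5.** Let $\gamma=10^{-3}$. There are absolute constants $c_0,C_1\ge1$ with the following property. For large $\ell$, put $M=\lceil e^{7c_0\ell}\rceil$ and $\theta=e^{-2c_0\ell}$. There are finitely supported laws $\Lambda_0,\Lambda_1$ on $(0,\ell]\times\{0,\theta\}$ for which the following holds. Draw $(\lambda_j,\theta_j)$, $j\le M$, independently from one of these laws, and then draw independent Poisson variables $U_j,U_j'$ with means $\lambda_j,\theta_j$. As $\ell\to\infty$:

(a) The total variation distance between the two laws of $(U_j,U_j')_{j\le M}$ tends to 0.

(b) Under both laws, with probability tending to 1, $\max_jU_j\le C_1\ell$ and $\max_jU_j'=1$.

(c) Let $W=\max\{U_j-\lambda_j:U_j'=1\}$. With probability tending to 1, $W\le\ell$ under $\Lambda_0$, and $W\ge(1+\gamma)\ell$ under $\Lambda_1$.

*Proof.* Put $H(u|z)=u\log(u/z)-u+z$, and let $p_z$ be the Poisson mass function with mean $z\ell$. By Stirling's formula, $p_z(k)=e^{-\ell H(k/\ell|z)+o(\ell)}$, uniformly for $k\le2\ell$. For $u\ge z$, Chernoff's bound gives $\sum_{k\ge u\ell}p_z(k)\le e^{-\ell H(u|z)}$.

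Let $\alpha=H(1+3\gamma|\gamma)$. Choose $w\in(0,\gamma)$ so small that $c_0:=H(1|w)$ satisfies
$$c_0-H(u|w)\ge2\alpha+1\qquad\text{for }0\le u\le1-\gamma.\tag{17}$$
This is possible because $H(\cdot|w)$ is convex, and the left-hand side tends to infinity as $w\to0$ at both endpoints. Put
$$M_1=e^{c_0\ell}/\ell,\qquad M_2=e^{\ell/3},\qquad M_3=e^{\alpha\ell}/\ell.$$
All three numbers are at most $e^{c_0\ell}$.

Let $\Lambda_0$ give mass $M_1/(M\theta)$ to $(w\ell,\theta)$ and mass $M_2/(M\theta)$ to $(\ell,\theta)$. The remaining mass, which is at least $1/2$, goes to $(\gamma\ell,0)$. Let
$$\Lambda_1=(1-q)\Lambda_0+q\,\delta_{(\gamma\ell,\theta)},\qquad q=M_3/(M\theta).$$

(b) Choose $C_1\ge1$ with $H(C_1|1)>7c_0$. A union bound gives the first claim. The expected number of $j$ with $U_j'\ge2$ is at most $(M_1+M_2+M_3)\theta\to0$. The number of $j$ with $U_j'=1$ is binomial, with mean tending to infinity.

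(c) Under $\Lambda_0$, the expected number of $j$ with $U_j'=1$ and $U_j-\lambda_j>\ell$ is at most $M_1e^{-c_0\ell}+M_2e^{-\ell H(2|1)}$. This tends to 0, because $H(2|1)=2\log2-1>1/3$.

Under $\Lambda_1$, count the $j$ with $\lambda_j=\gamma\ell$, $U_j'=1$ and $U_j=\lceil(1+2\gamma)\ell\rceil$. This count is binomial, with mean $e^{\ell\{\alpha-H(1+2\gamma|\gamma)\}+o(\ell)}\to\infty$.

(a) Let $\mu$ be the law of $(U_1,U_1')$ under $\Lambda_0$, and let $\mu'$ be its law for the parameter $(\gamma\ell,\theta)$. Put
$$E=\{(k,0):k\ge0\}\cup\{(k,1):k\le(1+3\gamma)\ell\}.$$
Replacing $\mu'$ by $\mu'(\cdot\mid E)$ changes $((1-q)\mu+q\mu')^{\otimes M}$, in total variation, by at most
$$Mq\,\mu'(E^c)\le M_3(e^{-\alpha\ell}+\theta)\to0.$$
After this replacement, the chi-square divergence from $\mu^{\otimes M}$ is at most $e^{4\chi}-1$, where $\chi=Mq^2\sum_E\mu'^2/\mu$. It remains to show that $\chi\to0$.

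We have $\mu'(k,0)\le p_\gamma(k)\le2\mu(k,0)$. So the points $(k,0)$ contribute at most $2Mq^2\le2e^{-c_0\ell}$ to $\chi$. The points $(k,1)$ contribute at most
$$\sum_{k\le(1+3\gamma)\ell}\frac{\{M_3\,p_\gamma(k)\}^2}{M_1p_w(k)+M_2p_1(k)}.$$
By (17), each term with $k\le(1-\gamma)\ell$ is at most $e^{-\ell+o(\ell)}$. For $u=k/\ell\in[1-\gamma,1+3\gamma]$, we have
$$\alpha-H(u|\gamma)\le4\gamma\log(2/\gamma)<0.04,\qquad H(u|1)\le(u-1)^2\le9\gamma^2.$$
Each such term is thus at most $\exp\{\ell(0.08-1/3+9\gamma^2)+o(\ell)\}$. Hence $\chi\to0$. $\square$

*Proof of Theorem 2.4.*

*Step 1: the induction.* Let $P_0$ be the law of $(X,\Xi')$, where $X$ is uniform on $\mathbf J$, and $\Xi'$ is independent of $X$ with a continuous symmetric density supported by $[-1,1]$. Let $\mathbf I_1,\mathbf I_2,\dots$ be disjoint closed cubes in the interior of $\mathbf I$. We construct laws $P_k$ on $\mathbf J\times\mathbb R$, each with a continuous density and a bounded response, such that:

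- $P_k\ge t_kP_0$ for some $t_k\in(1/2,1]$, with equality on $\{X\notin\mathbf I_1\cup\dots\cup\mathbf I_k\}$;
- under $P_k$, $\max f<2/|\mathbf J|$ and $v_r\le V$, where $V\ge1$ does not depend on $k$.

Put $\kappa=\max|K|$, and choose $\delta\in(0,1)$ such that
$$(C_1+1)\sup_{|u-u'|\le2\delta}|K(u)-K(u')|\le\kappa\gamma/16.\tag{18}$$
The constants $A$, $V$ and $A'$ will be fixed in this order, independently of $k$.

Given $P_{k-1}$, let $n$ be large and set
$$\ell=\frac L{14c_0},\qquad y=A\tau,\qquad u_n=y\ell=\frac{Aa}{14c_0},\qquad y'=A'u_n.$$
In Lemma 3.5 we then have $M=\lceil h^{-1/2}\rceil$ and $\theta=h^{1/7}$. Since $Mh\to0$, the cube concentric with $\mathbf I_k$ and of half its side contains points $z_1,\dots,z_M$ at mutual distances larger than $2(\rho+1)b$.

Let $\Xi$ be independent of $\Xi'$, with a continuous density supported by the unit ball. Let $\mathsf Q_j$ and $\mathsf Q_j'$ be the laws of $(z_j+\delta b\,\Xi,\ y+\Xi')$ and $(z_j+\delta b\,\Xi,\ y'+\Xi')$. For a parameter $\vartheta=(\lambda_j,\theta_j)_{j\le M}$ as in Lemma 3.5, define
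$$P^\vartheta=(1-\bar q)P_{k-1}+\frac1n\sum_j(\lambda_j\mathsf Q_j+\theta_j\mathsf Q_j'),\qquad\bar q=\frac1n\sum_j(\lambda_j+\theta_j).$$

The following estimates hold uniformly in $\vartheta$ as $n\to\infty$. Since $Ma/n\to0$,
$$\bar q\to0,\qquad\int(1+|Y|)\,d|P^\vartheta-P_{k-1}|\to0.\tag{19}$$
The joint and marginal densities of the added part are $O(\ell/(nh))=O(\tau^{-2})$. This part lives on $\mathbf I_k$, where it increases $v_r$ by at most
$$C_\delta\frac{(y+1)^2\ell+(y'+1)^2\theta}{nh}\le C_\delta A^2+o(1).$$
So $P^\vartheta$ has the listed properties for large $n$, with $V=1+1/|\mathbf J|+C_\delta A^2$.

*Step 2: the two priors.* Sample from $P^\vartheta$ by first drawing a component of the mixture. Let $U_j$ and $U_j'$ be the numbers of observations drawn from $\mathsf Q_j$ and $\mathsf Q_j'$. The binomial $(n,\bar q)$ and Poisson $(n\bar q)$ laws are within $\bar q$ in total variation [2]. So these counts are within $\bar q$ of the independent Poisson counts of Lemma 3.5. Given the counts, the law of the sample does not depend on $\vartheta$.

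Draw $\vartheta$ from $\Lambda_0^{\otimes M}$ or from $\Lambda_1^{\otimes M}$. The two resulting laws of the sample are then at total variation distance $o(1)$, and statements (b) and (c) of Lemma 3.5 remain valid.

*Step 3: the realized error.* Write $S=nh(r_n-\bar r)=S_0+\sum_{j=1}^MS_j$. Here $S_0$ is the centered contribution of the observations drawn from $P_{k-1}$, and $S_j$ is that of the observations drawn from $\mathsf Q_j$ and $\mathsf Q_j'$.

Near $\mathbf I_k$, the law $P_{k-1}$ coincides with $t_{k-1}P_0$. Moreover its response is bounded, and $L=o(a)$. By Fact 1, with probability tending to 1 uniformly in $\vartheta$,
$$\sup_{\mathbf I_k}|S_0|\le C_2a,\qquad\|S_0\|\le C_2\sqrt V\,a,\qquad nh\|f_n-\bar f\|\le C_2a,\tag{20}$$
where $C_2$ depends only on $K$ and $\mathbf J$. Fix $A$ so that $C_2a\le\kappa\gamma u_n/16$. This also fixes $V$.

Work on the event in (b). Let $z_j'$ be the design point of the observation drawn from $\mathsf Q_j'$ if there is one, and $z_j'=z_j$ otherwise. By (18), for every $x$,
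$$\big|S_j(x)-K_x(z_j')\{y'U_j'+y(U_j-\lambda_j)\}\big|\le\frac{\kappa\gamma u_n}{16}+\kappa(U_j+U_j'+\theta y')=\frac{\kappa\gamma u_n}{16}+o(a).$$
Both $S_j$ and $x\mapsto K_x(z_j')$ vanish outside the ball of radius $(\rho+1)b$ about $z_j$. These balls are disjoint and lie in $\mathbf I_k$. If $A'\ge C_1+2$, the largest of the numbers $|y'U_j'+y(U_j-\lambda_j)|$ is $y'+yW$. Therefore
$$\Big|\frac{\sup_{\mathbf I_k}|S|}{\kappa u_n}-A'-\frac W\ell\Big|\le\frac\gamma8+o(1).\tag{21}$$

For $\phi=m$, we use the identity
$$nh(m_n-\bar m)=\{S-\bar m\,nh(f_n-\bar f)\}/f_n.$$
On $\mathbf I_k$ we have $\bar m=O(1/\tau)$ and, by (20), $f_n=t_{k-1}/|\mathbf J|+o(1)$. Put $\varsigma=1$ if $\phi=r$, and $\varsigma=|\mathbf J|/t_{k-1}$ if $\phi=m$. In both cases (21) holds with $nh(\phi_n-\bar\phi)/\varsigma$ in place of $S$.

Outside $\mathbf I_k$ we have $S=S_0$, $\bar f\ge1/(3|\mathbf J|)$ and $|\bar m|\le C\sqrt V$. So (20) gives $nh|\phi_n-\bar\phi|/\varsigma\le C\sqrt V\,a$ there, with $C$ depending only on $K$ and $\mathbf J$. Fix $A'\ge C_1+2$ so that this bound is at most $\kappa A'u_n$. By (c), with probability tending to 1,
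$$\frac{nh\mathcal D_{\phi;n}}{\varsigma\kappa u_n}\le A'+1+\frac\gamma4\ \text{ under }\Lambda_0,\qquad\frac{nh\mathcal D_{\phi;n}}{\varsigma\kappa u_n}\ge A'+1+\frac{3\gamma}4\ \text{ under }\Lambda_1.$$

Choose $\varepsilon_0>0$ such that
$$(1+\varepsilon_0)(A'+1+\gamma/4)<(1-\varepsilon_0)(A'+1+3\gamma/4).$$
Whenever $|T_n-\mathcal D_{\phi;n}|\le\varepsilon_0\mathcal D_{\phi;n}$ and the above bounds hold, comparing $T_n$ with a non-random threshold identifies the prior. By Step 2, the failure probabilities of $T_n$ under the two priors add up to at least $1-o(1)$. Thus, for every large $n$, there is a $\vartheta$ such that, under $P^\vartheta$,
$$\mathbb P\big(|T_n-\mathcal D_{\phi;n}|>\varepsilon_0\mathcal D_{\phi;n}\big)>1/3.\tag{22}$$
Select such an $n=n_k$, and put $P_k=P^\vartheta$.

*Step 4: passage to the limit.* For fixed $n=n_k$, the norm in (19) controls both the total variation between the laws of the samples and the uniform change in $\bar f$ and $\bar r$. The probability in (22) is therefore lower semicontinuous at $P_k$ for this norm. Hence (22) persists in a neighbourhood of $P_k$.

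By Step 1, we may let $n_k$ increase so fast that $P_k$ converges in this norm to a law $P$ lying in all these neighbourhoods, and that the joint and marginal densities converge uniformly. The limiting densities are continuous. Moreover $P\ge P_0/2$, $f\le2/|\mathbf J|$ and $v_r\le V$. These inequalities give the stated bounds on the conditional variance and second moment. Under $P$, (22) holds at every $n_k$. $\square$

## REFERENCES

[1] E. Arias-Castro and M. Wang: The sparse Poisson means model. Electron. J. Statist. *9* (2015), 2170–2201.

[2] A. D. Barbour and P. Hall: On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc. *95* (1984), 473–480.

[3] S. Boucheron, G. Lugosi, and P. Massart: Concentration Inequalities. Oxford University Press, Oxford 2013.

[4] G. Cavaliere, I. Georgiev, and A. M. R. Taylor: Wild bootstrap of the sample mean in the infinite variance case. Econometric Rev. *32* (2013), 204–219.

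[5] S. Chatterjee: A simple invariance theorem. arXiv:math/0508213, 2005.

[6] V. Chernozhukov, D. Chetverikov, and K. Kato: Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. *41* (2013), 2786–2819.

[7] V. Chernozhukov, D. Chetverikov, and K. Kato: Gaussian approximation of suprema of empirical processes. Ann. Statist. *42* (2014), 1564–1597.

[8] V. Chernozhukov, D. Chetverikov, and K. Kato: Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. Stochastic Process. Appl. *126* (2016), 3632–3651.

[9] P. Deheuvels: One bootstrap suffices to generate sharp uniform bounds in functional estimation. Kybernetika *47* (2011), 855–865.

[10] P. Deheuvels and G. Derzko: Asymptotic certainty bands for kernel density estimators based upon a bootstrap resampling scheme. In: Statistical Models and Methods for Biomedical and Technical Systems, Birkhäuser, Boston 2008, pp. 171–186.

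[11] P. Deheuvels and D. M. Mason: General asymptotic confidence bands based on kernel-type function estimators. Statist. Infer. Stoch. Processes *7* (2004), 225–277.

[12] B. Efron: Bootstrap methods: Another look at the jackknife. Ann. Statist. *7* (1979), 1–26.

[13] U. Einmahl and D. M. Mason: An empirical process approach to the uniform consistency of kernel-type function estimators. J. Theoret. Probab. *13* (2000), 1–37.

[14] D. A. Freedman: On tail probabilities for martingales. Ann. Probab. *3* (1975), 100–118.

[15] E. Giné, V. Koltchinskii, and J. Zinn: Weighted uniform consistency of kernel density estimators. Ann. Probab. *32* (2004), 2570–2605.

[16] J. B. Hill: Heterogeneous Fréchet approximations and wild bootstrap for sums of high-dimensional physical dependent heavy tailed random variables. arXiv:2612.03987, 2026.

[17] A. B. Kock and D. Preinerstorfer: A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. Statist. Probab. Lett. *211* (2024), 110149.

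[18] D. M. Mason and M. A. Newton: A rank statistics approach to the consistency of a general bootstrap. Ann. Statist. *20* (1992), 1611–1624.

[19] L. Resende: Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085, 2024.

[20] D. Varron and I. Van Keilegom: Uniform in bandwidth exact rates for a class of kernel estimators. Ann. Inst. Statist. Math. *63* (2011), 1077–1102.
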